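# Almost sure efficiency among all sampling strategies for the mean and its functions in finite populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dey and Chaudhuri (2023) compared nine classes of sampling strategies under a linear superpopulation model. They showed that, almost surely, the pseudo empirical likelihood (PEML) estimator of the mean under simple random sampling without replacement (SRSWOR) has the smallest design based asymptotic mean squared error (MSE) among them. We keep their criterion and admit all estimators under all designs, including sequential designs and strategies that know the superpopulation. No unbiasedness or regularity is required, and no maximum over parameters is taken. If the limiting sampling fraction $\lambda$ is positive, the PEML estimator under SRSWOR remains optimal, under second moment conditions only. In general, the least asymptotic MSE is exactly $(1-\lambda)\sigma^2\rho(\tau)$. Here $\sigma^2$ is the error variance, $\rho(\tau)$ is the minimax risk for a normal mean bounded by $\tau$, and $\tau^2=\lim 2(n/N)\log\log N$ for regularly growing populations. Every design based limit distribution has $N(0,(1-\lambda)\sigma^2)$ as a convolution factor if and only if $\tau>0$. Corresponding bounds are proved for smooth functions of means under arbitrary superpopulations, and the superpopulations under which the PEML estimator is optimal are characterized.

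**Keywords and phrases:** Bounded normal mean, Convolution theorem, Godambe–Joshi bound, Law of the iterated logarithm, Sequential sampling design, Superefficiency.

## 1 Introduction

Consider a finite population $\mathcal P=\{1,\dots,N\}$ whose $i$th unit has a study value $Y_i\in\mathbb R^d$ and a known size $X_i>0$. At most $n<N$ study values may be observed. The parameter is $g(\bar h)$, where $h_i=h(Y_i)\in\mathbb R^p$ is a row vector, $g$ is real valued, and a bar denotes a population average. The mean, the variance, and the correlation and regression coefficients have this form. A sampling design together with an estimator is called a *strategy*.

Dey and Chaudhuri (2023) studied seven estimators under SRSWOR and the Lahiri–Midzuno–Sen (LMS), Rao–Hartley–Cochran (RHC) and high entropy $\pi$PS (HE$\pi$PS) designs. They sorted the resulting strategies into nine equivalence classes. Their Theorem 4 concerns nested populations generated by $Y_i=\alpha+\beta X_i+\epsilon_i$, with bounded sizes and independent errors having four moments. It states that, for almost every such sequence of populations, the PEML estimator of the mean under SRSWOR or the LMS design has the smallest asymptotic MSE among the nine classes.

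The aim of this article is to decide when the nine classes can be replaced by all strategies, with the criterion unchanged. In classical estimation such a statement is false, because an estimator can be tailored to the true distribution. Here it is true whenever the sampling fraction has a positive limit. The reason is that the realized populations keep departing from the superpopulation, and an almost sure statement must survive these departures. Their size is measured by a constant $\tau$ that depends only on the population and sample sizes.

In Section 2, we give a convolution theorem and an MSE bound for every strategy, and we show that the conditions on $\tau$ in both results are necessary. In Section 3, we specialize to the linear model. The main result, Theorem 4, gives the exact least asymptotic MSE for the mean for every value of $\tau$. We then show that no estimator recovers the loss caused by the RHC and HE$\pi$PS designs, and we determine exactly when the plug-in PEML estimator of $g(\bar h)$ is optimal.

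Godambe and Joshi (1965) bounded the model expectation of the design variance of design unbiased estimators. Cassel, Särndal and Wretman (1976) and Isaki and Fuller (1982) studied strategies attaining that bound. Our constant $\Delta_*^2$ is the limiting Godambe–Joshi bound at the optimal inclusion probabilities, so the constant itself is classical. Minimax results for finite populations include Bickel and Lehmann (1981) and, for unbiased estimators, Aronow and Lopatto (2026). Armstrong (2022) proved local asymptotic minimax bounds over sequential designs. Morikawa, Terada and Kim (2022) and Chiba and Morikawa (2026) obtained semiparametric efficiency bounds for surveys. Results of these kinds restrict the estimator or maximize its risk over a family of populations or models. To our knowledge, no earlier bound applies to every strategy at a single superpopulation.

Several ideas in the proofs are borrowed. The convolution theorem for regular estimators is due to Hájek (1970), and its proof by analytic continuation to Bickel (see Roussas, 1972). The martingale expansion of the likelihood and the choice of a least favourable direction for all designs follow Armstrong (2022). Related phenomena are the result of Le Cam (1953) that superefficiency is confined to null sets of parameters, and the link between superefficiency and bootstrap failure in Beran (1997). The additional step here is a change of measure combined with the conditional Borel–Cantelli lemma. It turns almost sure design behaviour under one superpopulation into behaviour under alternatives, which need not be contiguous to it.

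Section 4 contains illustrations, and Section 5 contains concluding remarks. All proofs are in the Appendix.

## 2 Comparison of all estimators of $g(\bar h)$

Let $(Y_i,X_i)$, $i\ge1$, be i.i.d. on $(\Omega,\mathbb F,\mathbb P)$. The $\nu$th population consists of the first $N_\nu$ units, where $N_1<N_2<\cdots$, and the sample sizes satisfy $n_\nu<N_\nu$ and $n_\nu\to\infty$. The index $\nu$ is usually omitted, and "a.s." refers to $\mathbb P$. We use two conditions.

**C0.** $f=n/N\to\lambda\in[0,1)$.

**C1.** $E\|h_i\|^2<\infty$, and $g$ is Borel and continuously differentiable near $\mu_0=Eh_i$. With $W_i=\nabla g(\mu_0)h_i^T$, the variance $v(X_i)=\operatorname{var}(W_i\mid X_i)$ is positive a.s.

Write $m(X_i)=E(W_i\mid X_i)$ and $e_i=W_i-m(X_i)$. For functions of the size, we abbreviate $v(X_i)$ to $v_i$ and $Ev(X_i)$ to $Ev$.

For each $\nu$, a strategy knows $X_1,\dots,X_N$ and a uniform random variable $U$ independent of the population. It selects distinct units one at a time and stops with a sample $s$ of size at most $n$. Each selection, the decision to stop, and the final estimate $T$ are measurable functions of the sizes, $U$ and the study values already seen. These functions may depend on $\mathbb P$ in any way.

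Let $Q_\nu$ be the design distribution of $R=\sqrt n\,(T-g(\bar h))$, that is, its conditional distribution given the population. The asymptotic MSE of the strategy is
$$
\mathrm{AMSE}=\sup_{l\ge1}\ \limsup_{\nu\to\infty}\int\min(x^2,l)\,dQ_\nu(x).
$$
If $Q_\nu\Rightarrow N(0,\Delta^2)$, then $\mathrm{AMSE}=\Delta^2$, which is the quantity compared by Dey and Chaudhuri. Any lower bound for AMSE also bounds the upper limit of $n$ times the exact design MSE.

Three constants appear in the results. First, put
$$
q(x)=\min\{\sqrt{v(x)}/c,\ 1/\lambda\},\qquad \Delta_*^2=E\{v\,(1/q-\lambda)\}>0,
$$
where $1/0=\infty$ and $c>0$ is determined by $Eq=1$. If $v\equiv\sigma^2$, then $q\equiv1$ and $\Delta_*^2=(1-\lambda)\sigma^2$.

Second, let $\mathcal K$ be the set of integers $k$ such that $2^{k-1}<N_\nu\le2^k$ for some $\nu$, and let $F_k$ be the largest $f_\nu$ among those $\nu$. Put
$$
\tau=\inf\Big\{t>0:\ \sum_{k\in\mathcal K}\exp\{-t^2/(2F_k)\}<\infty\Big\},\qquad\inf\emptyset=\infty .
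$$
**If $\lambda>0$, then $\tau=\infty$.** If $N_{\nu+1}/N_\nu$ is bounded and $2f\log\log N$ has a limit in $[0,\infty]$, comparison with the series $\sum k^{-x}$ shows that this limit is $\tau^2$.

Third, with $Z$ denoting a standard normal variable throughout, put
$$
\rho(t)=\inf_\delta\sup_{|\mu|\le t}E\{\delta(\mu+Z)-\mu\}^2,\qquad \rho(\infty)=1 .
$$
The function $\rho$ is continuous, and $\rho(t)\le t^2/(1+t^2)$. For finite $t$ the infimum is attained by a posterior mean, which is bounded and continuous (see Casella and Strawderman, 1981; Donoho, Liu and MacGibbon, 1990).

**Theorem 1.** *Assume C0, C1 and $\tau>0$, and take any strategy.*

*(i) Almost surely, if $Q_\nu$ converges weakly to a probability distribution $Q$, then $Q=N(0,\Delta_*^2)*M$ for some probability distribution $M$.*

*(ii) If $\lambda>0$ and $Q_\nu\Rightarrow N(0,\Delta_*^2)$ a.s., then*
$$
R-n^{-1/2}\sum_{i=1}^N\big(1\{i\in s\}/q_i-f\big)e_i\to0
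$$
*in probability under the joint distribution of the population and the design.*

The limit $Q$ in (i) may depend on the realized populations. The next result does not require a limit to exist.

**Theorem 2.** *Assume C0 and C1. Every strategy satisfies $\mathrm{AMSE}\ge\Delta_*^2\rho(\tau)$ a.s. In particular, $\mathrm{AMSE}\ge\Delta_*^2$ a.s. if $\lambda>0$.*

The constant $\Delta_*^2$ and the conditions on $\tau$ are sharp in the following sense.

**Theorem 3.** *Assume C0 and C1.*

*(i) Some strategy satisfies $Q_\nu\Rightarrow N(0,\Delta_*^2)$ a.s.*

*(ii) If $\tau<\infty$, some strategy satisfies*
$$
\mathrm{AMSE}\le\frac{\Delta_*^2\,\tau^2Ev}{\Delta_*^2+\tau^2Ev}<\Delta_*^2\quad\text{a.s.}
$$
*If $\tau=0$, its design distributions converge a.s. to the point mass at zero.*

*(iii) If $\tau<\infty$ and $v$ is constant, some strategy satisfies $\mathrm{AMSE}=\Delta_*^2\rho(\tau)$ a.s.*

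**Remark 1.** The null sets depend on the strategy. This is unavoidable, since a strategy can report the parameter values of one fixed sequence of populations.

**Remark 2.** If $\lambda>0$, Theorem 1(i) also holds for limits of $Q_\nu$ in $\mathbb P$-probability. Indeed, one can pass to an a.s. convergent subsequence, and $\tau=\infty$ along every subsequence.

## 3 Comparison of estimators under linear superpopulation models

The designs and the PEML estimator are described at the start of the Appendix. We need two further conditions.

**C2.** $0<\operatorname{var}(X_i)<\infty$.

**C3.** $Y_i=\alpha+\beta X_i+\epsilon_i$ is real valued, with $E(\epsilon_i\mid X_i)=0$ and $E(\epsilon_i^2\mid X_i)=\sigma^2\in(0,\infty)$.

These are weaker than the hypotheses of Theorem 4 of Dey and Chaudhuri (2023). The sizes may be unbounded, the errors need not be independent of the sizes or have four moments, and every $\lambda\in[0,1)$ is allowed.

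**Theorem 4.** *Assume C0, C2 and C3, and let the parameter be $\bar Y$. The PEML estimator under SRSWOR or the LMS design satisfies $Q_\nu\Rightarrow N(0,(1-\lambda)\sigma^2)$ a.s. Moreover, the following hold.*

*(i) If $\tau>0$, then for every strategy, a.s., any probability distribution to which $Q_\nu$ converges has $N(0,(1-\lambda)\sigma^2)$ as a convolution factor. This is false if $\tau=0$.*

*(ii) Every strategy satisfies*
$$
\mathrm{AMSE}\ge(1-\lambda)\,\sigma^2\rho(\tau)\quad\text{a.s.},
$$
*and some strategy based on SRSWOR attains equality a.s.*

*Thus the PEML estimator under SRSWOR or the LMS design has a.s. the lowest asymptotic MSE among all strategies if and only if $\tau=\infty$. This is the case for every $\lambda\in(0,1)$.*

**Remark 3.** The nine asymptotic MSEs of Dey and Chaudhuri depend on $(n_\nu,N_\nu)$ only through $\lambda$. Each $\lambda\in[0,1)$ arises from a sequence with $\tau=\infty$. Hence Theorem 4 implies that none of their classes has a smaller asymptotic MSE than the PEML estimator under SRSWOR, even when $\lambda=0$.

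Dey and Chaudhuri also showed that the PEML estimator does worse under the RHC and HE$\pi$PS designs than under SRSWOR. The next theorem extends this to every estimator. Write $\mu_j=EX_i^j$ for $j=\pm1$.

**Theorem 5.** *Assume C0, C2, C3, $\tau>0$ and $0<b_0\le X_i\le b$ a.s., and let the parameter be $\bar Y$. For a HE$\pi$PS design with $\lambda<\mu_1/b$, put*
$$V=\sigma^2(\mu_1\mu_{-1}-\lambda).$$
*For the RHC design, put*
$$V=\sigma^2\{1-\lambda+(1-\lambda)^2\operatorname{var}(X_i)/(64b^2)\}.$$
*In both cases $V>(1-\lambda)\sigma^2$. For every estimator under the given design, a.s., any probability distribution to which $Q_\nu$ converges has $N(0,V)$ as a convolution factor. If $\tau=\infty$, then $\mathrm{AMSE}\ge V$ a.s.*

Under the hypotheses of Dey and Chaudhuri, the first value of $V$ is the asymptotic MSE of the PEML estimator under HE$\pi$PS designs. So that estimator is the best of all estimators under these designs when $\tau=\infty$.

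We now return to a general parameter and drop the linear model.

**Theorem 6.** *Assume C0, C1 and C2. The plug-in PEML estimator of $g(\bar h)$ under SRSWOR or the LMS design has a.s. the lowest asymptotic MSE among all strategies if and only if $\tau=\infty$, $m(X_i)$ is a.s. an affine function of $X_i$, and $v(X_i)$ is a.s. constant. Among strategies whose design distributions converge a.s., the same holds with $\tau>0$ in place of $\tau=\infty$.*

## 4 Illustrations

### 4.1 The mean

Table 1 summarizes Theorem 4.

**Table 1.** Optimality of the PEML estimator of the mean under SRSWOR

| Sizes | Best among strategies with a limit distribution | Best among all strategies | Least AMSE |
|---|---|---|---|
| $\tau=\infty$ (every $\lambda>0$) | yes | yes | $(1-\lambda)\sigma^2$ |
| $0<\tau<\infty$ | yes | no | $\sigma^2\rho(\tau)$ |
| $\tau=0$ | no | no | $0$ |

The first row has no analogue for the model expectation of the MSE. Let $\lambda>0$, let $\alpha$ and $\beta$ be known, and use the best predictor $T=\alpha+\beta\bar X+N^{-1}\sum_{i\in s}\epsilon_i$ under SRSWOR. The joint expectation of $R^2$ tends to $\lambda(1-\lambda)\sigma^2$, which is below our bound. However,
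$$
R=f\sqrt n\Big(n^{-1}\sum_{i\in s}\epsilon_i-\bar\epsilon\Big)-(1-f)\sqrt n\,\bar\epsilon .
$$
The first term is tight under the design. The second is a.s. unbounded, by the central limit theorem and the zero–one law. Hence this predictor has $\mathrm{AMSE}=\infty$ a.s.

For the second row, let $N$ run through the large integers and take $n=\lceil N/(2\log\log N)\rceil$, so that $\tau=1$. The minimax rule is then $\tanh$, and $\rho(1)\approx0.45$ (Casella and Strawderman, 1981). With $T_0=\alpha+\beta\bar X$ and $T_1$ the PEML estimator, an optimal estimator is
$$T_0+\sigma n^{-1/2}\tanh\{\sqrt n(T_1-T_0)/\sigma\}.$$
By Theorem 4(i), its design distributions a.s. fail to converge.

### 4.2 The variance

Take the linear model with $\beta\ne0$, errors independent of the sizes, and finite fourth moments. Suppose that $X_i$ and $\epsilon_i$ each have at least three support points. For the population variance, $W_i=Y_i^2-2Y_iEY_i$. Therefore
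$$
m(x)=\beta^2(x-\mu_1)^2+\text{constant},\qquad v(x)=\operatorname{var}\{\epsilon_i^2+2\beta(x-\mu_1)\epsilon_i\}.
$$
The function $m$ is not affine, so the plug-in PEML estimator is not optimal, by Theorem 6. For $\lambda>0$ the exact optimum is $\Delta_*^2$ computed from this $v$.

## 5 Concluding discussion and remarks

When the sampling fraction has a positive limit, almost sure design based asymptotics leaves no room for superefficiency. The Godambe–Joshi constant then bounds every strategy, and under the linear model even complete knowledge of the superpopulation cannot improve on the PEML estimator under SRSWOR. For regularly growing populations, this changes exactly at sampling fractions of order $1/\log\log N$.

Some points remain open. If $0<\tau<\infty$ and $v$ is not constant, Theorems 2 and 3 only bracket the least asymptotic MSE. The strategy in Theorem 3(i) uses knowledge of $\mathbb P$, whereas the PEML estimator does not. The RHC constant in Theorem 5 is not claimed to be sharp.

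## Appendix

Under the LMS design, a sample of size $n$ has probability proportional to $\sum_{i\in s}X_i$. A HE$\pi$PS design has inclusion probabilities $\pi_i=nX_i/(N\bar X)$, and its Kullback–Leibler divergence from some rejective design tends to zero. The RHC design splits the population at random into $n$ groups whose sizes differ by at most one. It draws one unit from each group with probability proportional to size.

The PEML estimator of $\bar h$ is $\sum_{i\in s}c_ih_i$. The weights $c_i>0$ maximize $\sum_{i\in s}\pi_i^{-1}\log c_i$ subject to $\sum c_i=1$ and $\sum c_iX_i=\bar X$ (Chen and Sitter, 1999). The estimator is defined arbitrarily if no such weights exist. We write SLLN for the strong law of large numbers.

The first lemma is a form of the law of the iterated logarithm along subsequences (cf. Weber, 1990). Its proof uses the truncation device of Friedman, Katz and Koopmans (1966).

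**Lemma 1.** *Let $\tau<\infty$, and let $\zeta_i$ be i.i.d. with mean $0$ and variance $1$. Then $\limsup_\nu\sqrt n\,|\bar\zeta|\le\tau$ a.s.*

*Proof.* Finiteness of $\tau$ gives $F_k\to0$. Take $t>t'>\tau$ and an integer $k_0$ with $t2^{-1/(2k_0)}>t'$. For large $k\in\mathcal K$, split $(2^{k-1},2^k]$ into $k_0$ intervals with equal ratios of endpoints. Let $M$ be the largest integer in one of them, and put $x=t'/\sqrt{F_k}$ and $S_l=\zeta_1+\dots+\zeta_l$.

If $N_\nu$ lies in this interval and $\sqrt n|\bar\zeta|>t$, then $\max_{l\le M}|S_l|>(x+3)\sqrt M$. By the inequalities of Ottaviani and Chebyshev, this event has probability at most $2\mathbb P\{|S_M|>(x+1)\sqrt M\}$.

Replace $\zeta_i$ by $\zeta_i1\{|\zeta_i|\le\sqrt M\}$. The truncated variable has mean at most $M^{-1/2}$ in absolute value, and its variance lies in $[1/2,1]$ for large $M$. The Berry–Esseen theorem gives
$$
\mathbb P\{|S_M|>(x+1)\sqrt M\}\le2e^{-x^2/2}+C\,E\min(M,M^{-1/2}|\zeta_1|^3),
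$$
where the last term also covers the probability that some variable is truncated. Sum over all the intervals. The first terms are summable because $t'>\tau$. The second terms sum to at most a constant times $E\zeta_1^2$, because $M$ grows geometrically. The Borel–Cantelli lemma completes the proof. ∎

**Lemma 2.** *If $0<t<\tau$, there are indices $\nu_1<\nu_2<\cdots$ with $N_{\nu_{j-1}}/N_{\nu_j}\to0$ and $\sum_jw_j=\infty$, where $w_j=\exp\{-t^2/(2f_{\nu_j})\}$.*

*Proof.* The series defining $\tau$ diverges at $t$. So for each $l\ge1$ it diverges along some residue class of $k$ modulo $l$. At stage $l$, choose finitely many $k$ from that class whose terms sum to at least $1$, all exceeding the earlier choices by at least $l$. For each chosen $k$, take an index $\nu$ attaining $F_k$. ∎

All the lower bounds come from the next lemma.

**Lemma 3.** *Assume C0 and C1. Let $a\ge0$ be a function of the size with $E(a^2v)<\infty$. Suppose that a strategy satisfies, for a constant $B$,*
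$$
\limsup_{\nu\to\infty}\ \max_s\ n^{-1}\sum_{i\in s}a_i^2v_i\le B\quad\text{a.s.},\tag{1}
$$
*where the maximum is over the samples that it can draw for any study values and any $U$. Suppose also that $V=2E(av)-\lambda Ev-B>0$. Then the following hold a.s.*

*(i) If $\tau>0$ and $Q_\nu$ converges to a probability distribution $Q$, then $N(0,V)$ is a convolution factor of $Q$.*

*(ii) If $\tau=\infty$, then $\mathrm{AMSE}\ge V$.*

*(iii) If $\lambda=0$, $0<\tau<\infty$ and $E(a^2v)=E(av)=B$, then $\mathrm{AMSE}\ge V\rho(\tau)$.*

*Proof.* Fix a rational $t\in(0,\tau)$ and an integer $K\ge1$. Work along the indices of Lemma 2, writing $N_j$ for $N_{\nu_j}$. Call the units of $\mathcal N_j=\{N_{j-1}+1,\dots,N_j\}$ *new*. Let $\mathcal F_j$ be generated by all the sizes and by $Y_1,\dots,Y_{N_j}$. We discard the null set on which one of the countably many applications of the SLLN below fails. Since $N_{j-1}/N_j\to0$, averages $N^{-1}\sum_{i\in\mathcal N_j}$ have the same limits as population averages.

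*Step 1: perturbed superpopulations.* Let $e_i^K$ be $e_i$ clipped to $[-K,K]$, and put
$$
\tilde e_i=1\{a_i\le K\}\{e_i^K-E(e_i^K\mid X_i)\},\quad \tilde v_i=E(\tilde e_ie_i\mid X_i),\quad u_i=a_i-f,\quad \psi_i=u_i\tilde e_i .
$$
The $\psi_i$ are uniformly bounded and have conditional mean zero. Also $E(\tilde e_i^2\mid X_i)\le v_i$ and $0\le\tilde v_i\le v_i$. By dominated convergence,
$$\varepsilon_K=E\{(1+a)(v-\tilde v)\}\to0\quad\text{as }K\to\infty .$$

Let $P_j^0$ be the conditional distribution of the new study values and $U$ given $\mathcal F_{j-1}$. For real $\theta$ and large $j$, let $P_j^\theta$ have density
$$L_j=\prod_{i\in\mathcal N_j}(1+\theta\psi_i/\sqrt n)$$
with respect to $P_j^0$, and let $E_j^\theta$ denote its expectation. Put $\kappa^2=E\{(a-\lambda)^2v\}$, and let $\Theta$ be the set of rationals with $|\theta|\kappa<t$.

Under $P_j^\theta$, a Taylor expansion shows that $\log L_j$ has mean at most $(\theta^2\kappa^2+o(1))/(2f)$ and variance at most $C_1/f$, for some constant $C_1$. For $\theta\in\Theta$, put $C_2=(t^2-\theta^2\kappa^2)/4>0$. For large $j$ and all $C>0$, Chebyshev's inequality gives
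$$
P_j^\theta(L_j>e^C/w_j)\le\frac{C_1/f}{(C+C_2/f)^2}\le\frac{C_1}{4CC_2}.
$$
Given $\eta>0$, choose $C$ so that this is at most $\eta/2$. Then, for large $j$ and every event $\mathcal E\in\mathcal F_j$,
$$
P_j^\theta(\mathcal E)>\eta\quad\Longrightarrow\quad P_j^0(\mathcal E)\ge e^{-C}w_j\,\eta/2.\tag{2}
$$

*Step 2: transfer to the perturbations.* Let $\Phi$ consist of the functions $\varphi_l(x)=\min(x^2,l)$ for integers $l\ge1$, and $\pm\cos zx$, $\pm\sin zx$ for rational $z$. For $\varphi\in\Phi$, put
$$\xi_j=\int\varphi\,dQ_{\nu_j},\qquad \varphi^*=\limsup_\nu\int\varphi\,dQ_\nu .$$
The variable $\xi_j$ is $\mathcal F_j$-measurable. Since $L_j$ does not involve $U$, we have $E_j^\theta\varphi(R)=E_j^\theta\xi_j$.

Lévy's conditional Borel–Cantelli lemma states that, a.s., events $\mathcal E_j\in\mathcal F_j$ occur finitely often if and only if $\sum_j\mathbb P(\mathcal E_j\mid\mathcal F_{j-1})<\infty$. Hence, a.s., $\sum_jP_j^0(\xi_j>r)<\infty$ for every $\varphi\in\Phi$ and every rational $r>\varphi^*$. Fix such an outcome $\omega$ for the rest of the proof.

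Call a set of indices *small* if the sum of $w_j$ over it is finite. By (2), the set $\{j:P_j^\theta(\xi_j>r)>\eta\}$ is small. As $\xi_j$ is bounded, the set $\{j:E_j^\theta\varphi(R)>\varphi^*+\eta\}$ is then small for all $\eta>0$, $\theta\in\Theta$ and $\varphi\in\Phi$. A finite union of small sets has infinite complement, because $\sum w_j=\infty$. A diagonal choice therefore gives a subsequence along which
$$
\limsup_jE_j^\theta\varphi(R)\le\varphi^*\qquad\text{for all }\theta\in\Theta,\ \varphi\in\Phi .\tag{3}
$$

*Step 3: the limit under the perturbations.* Let $s_1$ and $s_0$ be the sampled and the unsampled new units. By the *data* we mean $U$ and the observed values. For a fixed set $I$, the event $\{s_1=I\}$ and the data on that event are determined by $U$ and $(Y_i)_{i\in I}$. Consequently, under $P_j^\theta$ and given the data, the values $(Y_i)_{i\in s_0}$ are independent and retain their distributions. The likelihood ratio of the data is
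$$L_j'=\prod_{i\in s_1}(1+\theta\psi_i/\sqrt n).$$

By the SLLN, $\mu'=E(\bar h\mid\mathcal F_{j-1})\to\mu_0$. Under $P_j^\theta$, the vector $\bar h-\mu'$ has mean $O(n^{-1/2})$ and covariance $O(N^{-1})$. Continuous differentiability of $g$ therefore gives $R=D-G+o_p(1)$, where
$$
D=\sqrt n\Big\{T-g(\mu')-N^{-1}\sum_{i\in s_1}e_i\Big\},\qquad G=\frac{\sqrt n}N\sum_{i\in s_0}e_i .
$$
The variable $D$ is a function of the data. So are
$$
A=\frac1{\sqrt n}\sum_{i\in s_1}\psi_i,\quad J=\frac1n\sum_{i\in s_1}E(\psi_i^2\mid X_i),\quad \Gamma=\frac1N\sum_{i\in s_0}u_i\tilde v_i,\quad \Lambda=\frac fN\sum_{i\in s_0}v_i ,
$$
and the last three are bounded uniformly in $j$.

Under $P_j^\theta$ and given the data, $G$ has mean $\theta\Gamma$ and variance $\Lambda+o(1)$. Each factor of $L_j$ is at most $2$ for large $j$. The Lindeberg condition thus holds uniformly in $s_0$, because the SLLN gives
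$$N^{-1}\sum_{i\le N}E\big(e_i^21\{|e_i|>\eta\sqrt N\}\mid X_i\big)\to0\quad\text{for all }\eta>0 .$$
So the bounded Lipschitz distance between the conditional distribution of $G$ and $N(\theta\Gamma,\Lambda)$ tends to zero, uniformly in the data.

Under $P_j^0$, the variables $\psi_i$ and $\psi_i^2-E(\psi_i^2\mid X_i)$, taken in the order of selection, are bounded martingale differences. There are at most $n$ of each. Hence $A$ is tight, $E_j^0(L_j')^2=O(1)$, and
$$\log L_j'=\theta A-\theta^2J/2+o_p(1).$$

Pass to a further subsequence along which $(D,A,J,\Gamma,\Lambda)$ converges in distribution under $P_j^0$, in the space $[-\infty,\infty]\times\mathbb R^4$. Use the same letters for the limit, and let $Z$ be independent of it. Uniform integrability of $L_j'$ gives $Ee^{\theta A-\theta^2J/2}=1$ for all real $\theta$. It also gives
$$
\lim_jE_j^\theta\varphi(R)=E\big\{e^{\theta A-\theta^2J/2}\,\varphi(D-\theta\Gamma-\sqrt\Lambda\,Z)\big\}\tag{4}
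$$
for $\varphi=\varphi_l$, with $\varphi_l(\pm\infty)=l$. If $D$ is finite with probability one, (4) holds for all $\varphi\in\Phi$.

Since $u_i+f=a_i$, every sample satisfies the identity
$$
\frac1N\sum_{i\in s_0}(2u_i+f)v_i-\frac1n\sum_{i\in s_1}u_i^2v_i=\frac1N\sum_{i\in\mathcal N_j}(2a_i-f)v_i-\frac1n\sum_{i\in s_1}a_i^2v_i .
$$
Before passage to the limit, $2\Gamma+\Lambda-J$ is at least the left side minus $2N^{-1}\sum_{i\le N}(1+a_i)(v_i-\tilde v_i)$. By (1), the limit variables therefore satisfy
$$
H:=2\Gamma+\Lambda-J\ge V-2\varepsilon_K.\tag{5}
$$
From now on, take $K$ so large that $V>2\varepsilon_K$.

*Step 4: proof of (i).* Suppose that $Q_\nu\Rightarrow Q$. With $\theta=0$, (3) and (4) give $l\Pr(|D|=\infty)\le\int\varphi_l\,dQ=o(l)$ as $l\to\infty$. So $D$ is finite. Applying (3) and (4) to the sines and cosines with both signs, we find that the characteristic function of $Q$ is
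$$
\hat Q(z)=E\exp\{\mathrm izD+\theta A-\theta^2J/2-\mathrm iz\theta\Gamma-z^2\Lambda/2\}
$$
for rational $z$ and all $\theta\in\Theta$.

The right side is an entire function of $\theta$, since $J,\Gamma,\Lambda$ are bounded and $A$ has all exponential moments. It is constant on $\Theta$, and hence on $\mathbb C$. Taking $\theta=-\mathrm iz$ yields
$$
\hat Q(z)=E\exp\{\mathrm iz(D-A)-z^2H/2\}.\tag{6}
$$
By continuity, (6) holds for all real $z$. By (5), $\hat Q(z)\exp\{(V-2\varepsilon_K)z^2/2\}$ is a characteristic function. Let $K\to\infty$. Lévy's continuity theorem shows that $\hat Q(z)e^{Vz^2/2}$ is a characteristic function, which proves (i).

*Step 5: proof of (ii).* For $\varphi=\varphi_l$, the right side of (4) is continuous in $\theta$. By (3), it is at most AMSE whenever $|\theta|\kappa\le t$.

Give $\theta$ the prior $N(0,1/\eta)$, where $0<\eta<V-2\varepsilon_K$. Given $(D,A,J,\Gamma,\Lambda)$, the posterior of $\theta$ is normal with variance $1/(J+\eta)$. The posterior of $\theta\Gamma+\sqrt\Lambda Z$ is then normal with variance
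$$
\frac{\Gamma^2}{J+\eta}+\Lambda\ge2\Gamma-J-\eta+\Lambda\ge V-2\varepsilon_K-\eta .
$$
The quantity $E\varphi_l(x+yZ)$ is smallest at $x=0$, and its value there increases with $y\ge0$. Averaging (4) over the prior therefore gives
$$
\mathrm{AMSE}+l\Pr(\kappa|Z|>t\sqrt\eta)\ge E\varphi_l\big(\sqrt{V-2\varepsilon_K-\eta}\,Z\big).
$$
Let $t\to\infty$, then $\eta\to0$ and $K\to\infty$, and finally $l\to\infty$. This proves (ii).

*Step 6: proof of (iii).* Here $V=B=\kappa^2$. As $f\to0$, the limit variable $\Lambda$ is zero. Also $J\le V$, by (1) and $u_i^2\le a_i^2+f^2$. The Cauchy–Schwarz inequality and (1) give $N^{-1}\sum_{s_1}a_iv_i=O(\sqrt f)$. Thus $\Gamma$ equals the constant $\gamma_K=E(a\tilde v)$, and $\gamma_K\to V$ as $K\to\infty$.

Consider the experiment in which $(D,A,J)$ has density $e^{\theta A-\theta^2J/2}$ with respect to its limit distribution. Letting $l\to\infty$ in the first paragraph of Step 5 shows that $D$ estimates $\theta\gamma_K$ with MSE at most AMSE, whenever $|\theta|\sqrt V\le t$.

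Add an observation $A'$ that is conditionally $N(\theta(V-J),V-J)$. The likelihood ratio becomes $\exp\{\theta(A+A')-\theta^2V/2\}$, and it integrates to one for all $\theta$. Hence $(A+A')/\sqrt V$ is sufficient and has distribution $N(\theta\sqrt V,1)$. By the Rao–Blackwell theorem and the definition of $\rho$,
$$\mathrm{AMSE}\ge(\gamma_K^2/V)\,\rho(t).$$
Let $K\to\infty$ and $t\uparrow\tau$. ∎

**Proof of Theorems 1 and 2.** Take $a=1/q$, so that $a^2v=c^2+(\lambda^2v-c^2)_+$. We have $Eq=1$, and $q=1/\lambda$ wherever $\lambda^2v>c^2$. Hence
$$
E(v/q)=E(qa^2v)=c^2+\lambda^{-1}E(\lambda^2v-c^2)_+,\tag{7}
$$
where the last term is read as zero if $\lambda=0$. Every sample of size at most $n$ satisfies
$$
n^{-1}\sum_{i\in s}a_i^2v_i\le c^2+n^{-1}\sum_{i\le N}(\lambda^2v_i-c^2)_+\to E(v/q)\quad\text{a.s.}
$$
So (1) holds for every strategy with $B=E(v/q)$, and then $V=\Delta_*^2$. If $\lambda=0$, we also have $E(a^2v)=E(av)=B=c^2$. Lemma 3 now gives Theorem 1(i) and Theorem 2, the case $\tau=0$ of the latter being trivial.

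For Theorem 1(ii), it suffices to prove convergence along any subsequence with $N_{j-1}/N_j\to0$. Since $\lambda>0$, the $w_j$ are bounded away from zero. The proof of Lemma 3 thus applies to this subsequence, small sets are finite, and (3) holds without further selection.

For any subsequential limit in Step 3, (6) says that $D-A+\sqrt HZ$ has distribution $N(0,V)$. Hence $E(D-A)^2=V-EH\le2\varepsilon_K$. Under $P_j^0$,
$$
R-n^{-1/2}\sum_{i\in\mathcal N_j}(1\{i\in s\}a_i-f)e_i=(D-A)+n^{-1/2}\sum_{i\in s_1}u_i(\tilde e_i-e_i)+o_p(1).
$$
The last sum is a martingale sum. After scaling, the upper limit of its second moment is at most $\lambda^{-1}E\{(1+a_1)^2(e_1-\tilde e_1)^2\}$, which tends to zero as $K\to\infty$. The left side does not depend on $K$. It therefore tends to zero in $P_j^0$-probability a.s., and hence in joint probability.

Finally, given the sizes, the contribution of the units $i\le N_{j-1}$ to the sum in the theorem has second moment at most $2n^{-1}\sum_{i\le N_{j-1}}(a_i^2+1)v_i$. This tends to zero because $\lambda>0$. ∎

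**Proof of Theorem 3.** (i) We use a difference estimator. Put $\bar{\mathbf m}=N^{-1}\sum_iE(h_i\mid X_i)$ and
$$
\eta_\nu=\sup_{\|x-\mu_0\|\le n^{-1/4}}\|\nabla g(x)-\nabla g(\mu_0)\|,\qquad n'=\lceil n\max(\eta_\nu,n^{-1/3})\rceil=o(n).
$$
Draw an SRSWOR of size $n'$, and let $\tilde h$ be its sample mean. Independently, draw a Poisson sample $s'$ with
$$\pi_i=\min\{1,(n-2n')q_i/(N\bar q)\}.$$
Discard $s'$ unobserved if it has more than $n-n'$ units. This has probability at most $n/n'^2\to0$. Put
$$
T^*=g(\tilde h)+\nabla g(\mu_0)(\bar{\mathbf m}-\tilde h)^T+N^{-1}\sum_{i\in s'}e_i/\pi_i .
$$
Then
$$
T^*-g(\bar h)=\{g(\tilde h)-g(\bar h)-\nabla g(\mu_0)(\tilde h-\bar h)^T\}+N^{-1}\sum_{i\le N}(1\{i\in s'\}/\pi_i-1)e_i .
$$
Almost surely, $\bar h-\mu_0=o(N^{-1/3})$, and $\tilde h-\bar h=O_p(n'^{-1/2})$ under the design. The term in braces is therefore $O_p(\eta_\nu n'^{-1/2})=o_p(n^{-1/2})$.

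Next, $f/\pi_i=\max(f,c_\nu/q_i)$, where $c_\nu=n\bar q/(n-2n')\to1$ a.s. Since $1/q_i\ge\lambda$,
$$|f/\pi_i-1/q_i|\le|f-\lambda|+|c_\nu-1|/q_i .$$
So $\sqrt n$ times the second term has design variance $N^{-1}\sum_ie_i^2(f/\pi_i-f)\to\Delta_*^2$ a.s. Its summands are independent and eventually bounded by $2n^{-1/2}|e_i|(1+1/q_i)$. As $E\{e_1^2(1+1/q_1)\}<\infty$, the SLLN gives the Lindeberg condition. This proves (i).

(ii) Put $T_0=g(\bar{\mathbf m})$ and $\vartheta_\nu=\sqrt n\{g(\bar h)-T_0\}$. Lemma 1, applied to each coordinate, shows that $\sqrt n(\bar h-\bar{\mathbf m})$ is bounded a.s. Hence $\vartheta_\nu=\sqrt n\,\bar e+o(1)$. A further application of Lemma 1 gives $\limsup\vartheta_\nu^2\le\tau^2Ev$ a.s.

For $x\in[0,1]$, the estimator $T_0+x(T^*-T_0)$ has $R=x\sqrt n(T^*-g(\bar h))-(1-x)\vartheta_\nu$. Its AMSE is at most $x^2\Delta_*^2+(1-x)^2\tau^2Ev$. Minimizing over $x$ proves the bound. If $\tau=0$, the minimizer is $x=0$, and $R\to0$ a.s.

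(iii) Let $v\equiv\sigma^2$. As $\tau<\infty$, we have $\lambda=0$ and $\Delta_*^2=\sigma^2$. Let $\delta$ attain $\rho(\tau)$, and put
$$
T=T_0+\sigma n^{-1/2}\,\delta\{\sqrt n(T^*-T_0)/\sigma\}.
$$
Every subsequence has a further one along which $\vartheta_\nu\to\sigma\mu$ for some $|\mu|\le\tau$. Along it, $Q_\nu$ converges to the distribution of $\sigma\{\delta(\mu+Z)-\mu\}$. Thus $\mathrm{AMSE}\le\sigma^2\rho(\tau)$, and Theorem 2 gives equality.

In (ii) and (iii), $T^*$ may be replaced by any strategy with the limit stated in (i). ∎

The next lemma is known under stronger moment conditions (Chen and Sitter, 1999; Dey and Chaudhuri, 2023). The argument follows Owen (1990).

**Lemma 4.** *Under C0, C1 and C2, the plug-in PEML estimator under SRSWOR or the LMS design satisfies $Q_\nu\Rightarrow N(0,\Delta_1^2)$ a.s., where*
$$
\Delta_1^2=(1-\lambda)\Big[Ev+\min_{\alpha',\beta'}E\{m(X_i)-\alpha'-\beta'X_i\}^2\Big].
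$$

*Proof.* Under SRSWOR, the SLLN, truncation and Chebyshev's inequality show a.s. that the sample mean of a given integrable function of $(Y_i,X_i)$ converges in design probability to its expectation. Also $\max_{i\in s}X_i=o_p(\sqrt n)$, because
$$
\Pr\Big(\max_{i\in s}X_i>\eta\sqrt n\Big)\le\eta^{-2}N^{-1}\sum_{i\le N}X_i^21\{X_i>\eta\sqrt n\}\to0 .
$$
The LMS design has density $\sum_{i\in s}X_i/(n\bar X)$ with respect to SRSWOR, so the total variation distance between the two designs tends to zero. Its inclusion probabilities are proportional to $1+(1-f)X_i/\{(n-1)\bar X\}$. Under either design, the weights $d_i=\pi_i^{-1}/\sum_{l\in s}\pi_l^{-1}$ therefore satisfy $\max_{i\in s}|nd_i-1|=o_p(n^{-1/2})$.

Put $x_i=X_i-\bar X$. With probability tending to one, the sampled $x_i$ take both signs. Then $c_i=d_i/(1+\zeta x_i)$, where $\zeta$ solves $\sum_sc_ix_i=0$. This equation gives
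$$
|\zeta|\sum_sd_ix_i^2\le\Big(1+|\zeta|\max_s|x_i|\Big)\Big|\sum_sd_ix_i\Big| .
$$
As $\sum_sd_ix_i=O_p(n^{-1/2})$, we get $\zeta=O_p(n^{-1/2})$ and $\max_s|\zeta x_i|=o_p(1)$.

Let $r_i=h_i-\bar h-x_i\operatorname{cov}(h_1,X_1)/\operatorname{var}(X_1)$. Then $\sum_sd_ix_ir_i=o_p(1)$ and $\sum_sd_i|x_i|\,\|r_i\|=O_p(1)$. Therefore
$$
\sum_sc_ih_i-\bar h=\sum_sd_ir_i-\zeta\sum_s\frac{d_ix_ir_i}{1+\zeta x_i}=\frac1n\sum_sr_i+o_p(n^{-1/2}).
$$
By Hájek (1960), the centred SRSWOR mean is asymptotically normal under C0 when the population variances converge and the squared population values are uniformly integrable. Both conditions hold a.s. by the SLLN. The delta method completes the proof. ∎

**Proof of Theorem 4.** Here $W_i=Y_i$, $m$ is affine and $v\equiv\sigma^2$. So C1 holds and $\Delta_1^2=\Delta_*^2=(1-\lambda)\sigma^2$. Apply Lemma 4 and Theorems 1 to 3, taking the PEML estimator under SRSWOR as $T^*$ in the proof of Theorem 3. ∎

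**Proof of Theorem 5.** For these designs the sample depends only on the sizes and $U$. Suppose that, a.s., $n^{-1}\sum_sa_i^2v_i\le B$ with design probability tending to one. We may replace each violating sample by the empty sample, with estimate $0$. This changes $Q_\nu$ by $o(1)$ in total variation and makes (1) hold, so Lemma 3 applies.

Under a HE$\pi$PS design, the Horvitz–Thompson estimator of the mean of a bounded variable is design consistent under the present conditions (Dey and Chaudhuri, 2023, Lemma S5). Applied to $1/X_i$, this gives $n^{-1}\sum_sX_i^{-2}\to\mu_{-1}/\mu_1$ in design probability. Use Lemma 3 with $a(x)=\mu_1/x$ and $B=\sigma^2\mu_1\mu_{-1}+\eta$. Then let $\eta\downarrow0$, using Lévy's continuity theorem for the convolution statement. Jensen's inequality and C2 give $\mu_1\mu_{-1}>1$.

Under the RHC design, let $\bar X_k$ and $S_k^2$ be the mean and the variance of the sizes in the $k$th group, and let $S_x^2$ be their population variance. Given the groups, $n^{-1}\sum_sX_i$ has variance at most $b^2/n$ and mean
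$$\Psi=n^{-1}\sum_k(\bar X_k+S_k^2/\bar X_k).$$
Exchanging two units changes $\Psi$ by $O(1/N)$. Revealing the random permutation one position at a time therefore shows that $\Psi$ has design variance $O(1/N)$.

At least a fraction $1-f$ of the groups have two or more units. For each of them, the design expectation of $S_k^2$ is at least $S_x^2/2$. Hence the design expectation of $\Psi$ is at least $\bar X+(1-f)S_x^2/(2b)$. With design probability tending to one, we thus have
$$
n^{-1}\sum_sX_i\ge\mu_1+d_0,\qquad d_0=(1-\lambda)\operatorname{var}(X_i)/(4b).
$$

Take $\eta=(1-\lambda)/(8b)$, $a(x)=\{1-\eta(x-\mu_1)\}^{1/2}$ and $B=\sigma^2(1-\eta d_0)$. Since $2\sqrt{1-y}\ge2-y-y^2$ for $|y|\le1$,
$$
2E(av)-\lambda Ev-B\ge\sigma^2\{1-\lambda+\eta d_0-\eta^2\operatorname{var}(X_i)\}.
$$
The right side is the stated value of $V$, and Lemma 3 completes the proof. ∎

**Proof of Theorem 6.** By (7), $E(v/q^2)=c^2+E(\lambda^2v-c^2)_+\le E(v/q)$. Hence
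$$
(1-\lambda)Ev-\Delta_*^2=Ev-E(v/q)\ge E\{v(1-1/q)^2\}.
$$
This difference vanishes exactly when $q=1$ a.s., that is, when $v$ is a.s. constant. By Lemma 4, $\Delta_1^2\ge\Delta_*^2$, with equality if and only if $m$ is affine and $v$ is constant. The sufficiency statements now follow from Theorems 1 and 2, and the necessity statements from Theorem 3(i) and (ii). ∎
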